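# When Is Tensor Attention Just Matrix Attention? From Cubic to Quadratic to Almost Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor attention of order $p\ge3$ scores $p$-tuples of tokens with a weight tensor $X$, stored as a $d\times d^{p-1}$ matrix. We ask how large $X$ must be before such a head goes beyond ordinary matrix attention. For $n$ tokens in the unit ball and $d=\Theta(\log n)$, the answer is spectral norm $\log^{3/2}n$. Below this threshold, the output and gradient reduce to $n^{o(1)}$ matrix attention calls, and so take $n^{2+o(1)}$ time at every order. If three flattenings of $X$ are below the threshold, the time falls to $n^{1+o(1)}$. The algorithms are deterministic, have inverse polynomial error, and allow arbitrary tensor rank and logits much larger than $\log n$. At the threshold, simulating one head by a layer of matrix attention unconditionally requires size $n^{\Omega(1)}$. Orthogonal Vectors reductions give matching time bounds, and hence a linear, quadratic and cubic trichotomy at order three. The main step is a decoupling theorem for multilinear forms, based on the small-ball method behind the Matrix Spencer theorem.

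## 1 Introduction

A matrix attention head scores pairs of tokens. Tensor attention [SHT23, AS24] scores triples, which lets it detect correlations that one layer of matrix attention misses. Evaluating it directly takes cubic time.

Alman and Song [AS24] compute its output in time $n^{1+o(1)}$ when $d=O(\log n)$ and all entries are $o(\log^{1/3}n)$. Cao, Liang, Shi and Song [CLSS24] do the same for the gradient. They merge the query and key weights into one variable $X\in\mathbb R^{d\times d^2}$, so that the logits are $A_1X(A_2\otimes A_3)^\top$ up to scaling.

Their algorithm covers a small part of this parameter space. It needs $X$ to be built from three $d\times d$ factors, a form that a gradient step in $X$ need not preserve. Its entry bound also forces every logit to be $o(\log n)$. We let $X$ be arbitrary, normalize the tokens (as in, e.g., [DGG26]), and ask:

> *How large must the spectral norm of $X$ be before tensor attention is more than matrix attention?*

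A first guess is $\log n$, the scale at which a softmax can single out one token and the polynomial method stops working. The correct scale is $\log^{3/2}n$.

An order-$p$ tensor can be flattened into a $d\times d^{p-1}$ matrix along any of its $p$ modes. Call a mode *light* if that matrix has spectral norm $o(\log^{3/2}n)$. At order three, the number of light modes determines the worst-case exponent.

**Table 1.** Third-order attention with $d=O(\log n)$ and error $1/\mathrm{poly}(n)$.

| Reference | Weights | Condition | Time |
|---|---|---|---|
| [AS24] (output), [CLSS24] (gradient) | factored | entries $o(\log^{1/3}n)$ | $n^{1+o(1)}$ |
| Theorem 4.2 | arbitrary | three light modes | $n^{1+o(1)}$ |
| Theorems 4.1 and 5.4 | arbitrary | one or two light modes | $n^{2+o(1)}$, tight under 2-OV |
| Theorem 5.4 | diagonal | no light mode | $n^{3-o(1)}$ under 3-OV |

**We make three contributions.**

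- With one light mode, attention of any order reduces to $n^{o(1)}$ matrix attention calls, and a converse reduction holds (Theorem 4.1).
- With three light modes, the output and gradient take almost linear time (Theorem 4.2). In particular, the entry bound in [CLSS24] can be replaced by a bound on the root mean square of each row (Corollary 4.3).
- The threshold is sharp. This is unconditional for simulation by one layer (Theorem 5.2), and follows from Orthogonal Vectors hypotheses for running time (Theorem 5.4).

**Roadmap.** Section 2 defines the problem. Section 3 describes the structure of the gradient and the logits. Sections 4 and 5 state the algorithms and lower bounds, and Section 6 concludes. Related work and the remaining proofs are in the appendix.

## 2 Preliminary

**Basic notations.** Logarithms are natural. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\mathbb B$ for the unit ball of $\mathbb R^d$, and $e_a$ for a standard basis vector. The vector $g$ is standard Gaussian in $\mathbb R^d$.

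The order $p$ is a constant, $n$ is large, and $d=O(\log n)$. In upper bounds we pad with zeros so that $d\ge\log n$. Inputs are fixed-point numbers of $O(\log n)$ bits. Rounding the inputs to $C\log n$ fractional bits changes outputs and gradients by $n^{-C+O(1)}$, so we leave such rounding implicit in reductions.

**Tensor related notations.** We identify $X\in(\mathbb R^d)^{\otimes p}$ with the multilinear form $X(x_1,\dots,x_p)$. Its mode-$s$ flattening is $X_{(s)}\in\mathbb R^{d\times d^{p-1}}$, and $\beta_s(X):=\|X_{(s)}\|$. We write $X[x]_s$ for the contraction of mode $s$ with $x$. For vectors in $\mathbb B$,

$$
|X(x_1,\dots,x_p)|\le\|X[x_s]_s\|_F\le\beta_s(X),\qquad \beta_{s'}(X)\le\|X\|_F\le\sqrt d\,\beta_s(X). \tag{1}
$$

Contracting a mode with a vector in $\mathbb B$ never increases the Frobenius norm.

**Definition 2.1 (Order-$p$ attention).** The input consists of a tensor $X$, streams of tokens $x_{s,1},\dots,x_{s,n}\in\mathbb B$ for $s\in[p]$, and matrices $V_2,\dots,V_p,E\in\mathbb R^{n\times d}$. Stream 1 holds the queries. Let $\mathbb E_i$ denote expectation over $(j_2,\dots,j_p)\in[n]^{p-1}$ with probability proportional to $\exp X(x_{1,i},x_{2,j_2},\dots,x_{p,j_p})$. Define

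$$
v_r:=\prod_{s\ge2}(V_s)_{j_s,r},\qquad O_{i,r}:=\mathbb E_i[v_r],\qquad \mathsf{Loss}(X):=\tfrac12\|O-E\|_F^2 .
$$

The task $\mathsf{Att}_p$ is to compute $O$ and $\nabla\mathsf{Loss}(X)$ with entrywise error $n^{-C}$, for any prescribed constant $C$.

A *matrix attention call* computes $O$ for $p=2$ with inverse polynomial error. The case $p=3$ is the loss of [CLSS24], with its factor $1/d$ absorbed into $X$.

**Definition 2.2 (Light modes).** Fix an integer bound $1\le\beta(n)=o(\log^{3/2}n)$, given to the algorithm. Mode $s$ is *light* if $\beta_s(X)\le\beta$.

## 3 Structure of the Gradient and the Logits

For functions $f_2,\dots,f_p:[n]\to[-1,1]$, define the *product sums*

$$
N_i(f):=\sum_{j_2,\dots,j_p}e^{X(x_{1,i},x_{2,j_2},\dots,x_{p,j_p})}\prod_{s\ge2}f_s(j_s),\qquad Z_i:=N_i(1).
$$

**Lemma 3.1 (Reduction to product sums).** To solve $\mathsf{Att}_p$, it suffices to compute every $N_i(f)$ within $\epsilon Z_i$, for $\mathrm{poly}(d)$ choices of $f$ and a suitable $\epsilon=1/\mathrm{poly}(n)$.

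*Proof.* Let $m_a:=\prod_{s\ge2}(x_{s,j_s})_{a_s}$. Differentiating the softmax gives

$$
\frac{\partial\,\mathsf{Loss}}{\partial X_{a_1\dots a_p}}=\sum_{i,r}(O-E)_{i,r}\,(x_{1,i})_{a_1}\Big(\mathbb E_i[v_rm_a]-\mathbb E_i[v_r]\,\mathbb E_i[m_a]\Big). \tag{2}
$$

After scaling by a $\mathrm{poly}(n)$ factor, each expectation is a ratio $N_i(f)/Z_i$, which we obtain within $O(\epsilon)$. All factors in (2) are polynomially bounded. ∎

Our main structural result says that, on a product of suitable cells, the keys hardly interact with one another. The same cells work for every query.

**Theorem 3.2 (Decoupling).** Let $p\ge3$, let $\beta>0$ be any number with $\beta_1(X)\le\beta$, and let $t\in[d]$. Given a subset of $\mathbb B$ for each mode $s\ge2$, we can partition each subset into at most $2e^{2t}$ cells with the following property. If $q\in\mathbb B$, and $x_s,c_s$ share a cell for every $s\ge2$, then

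$$
X(q,x_2,\dots,x_p)=\sum_{s=2}^p q^\top W_sx_s-(p-2)X(q,c_2,\dots,c_p)+\Delta,\qquad |\Delta|\le\frac{72p^2\beta d}{t^{3/2}}. \tag{3}
$$

Here $W_s\in\mathbb R^{d\times d}$ is obtained from $X$ by contracting each mode $s'\notin\{1,s\}$ with $c_{s'}$. For streams of $n$ tokens, the partitions can be found deterministically in time $ne^{2t}\,\mathrm{polylog}(n)$.

The proof is in Appendix C. The choice

$$
t=\lceil(\beta d)^{2/5}\rceil \tag{4}
$$

makes both $|\Delta|$ and the logarithm of the number of cells $O(t)$. For $d=\Theta(\log n)$, this is $o(\log n)$ exactly when $\beta=o(\log^{3/2}n)$.

## 4 Fast Tensor Attention Computation

### 4.1 Main Results

**Theorem 4.1 (Equivalence with matrix attention).** Let $p\ge3$, and suppose $X$ has a light mode. Then $\mathsf{Att}_p$ can be solved deterministically with $n^{o(1)}$ matrix attention calls of weight norm at most $2\beta$, plus $n^{1+o(1)}$ time. In particular, it can be solved in time $n^{2+o(1)}$.

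Conversely, matrix attention with weight norm at most $\beta$ is a special case of $\mathsf{Att}_p$ with two light modes.

**Theorem 4.2 (Almost linear time).** If $X$ has three light modes, then $\mathsf{Att}_p$ can be solved deterministically in time $n^{1+o(1)}$.

Both theorems use the following algorithm, which is analyzed in Appendix D.

> **Algorithm 1.** Output and gradient, given a light mode $\ell$.
>
> 1. Partition the other streams by Theorem 3.2, with mode $\ell$ in the role of mode 1 and $t$ as in (4).
> 2. On each product of cells, approximate $e^\Delta$ by a sum of $n^{o(1)}$ products of one-token functions (Lemma D.1).
> 3. Evaluate each resulting term using $p-1$ sums of the form $\sum_je^{q^\top Wk_j}u_j$ (Lemma D.3).
> 4. Add the terms to obtain the product sums, and apply (2).

**Corollary 4.3 (Bounded entries are unnecessary).** Consider third-order attention with logits $\frac1d\sum_aQ_{i,a}(K_1)_{j,a}(K_2)_{k,a}$, where $Q=A_1X_1$, $K_1=A_2X_2$ and $K_2=A_3X_3$. Suppose every row of $Q,K_1,K_2$ has root mean square at most $B=o(\log^{1/3}n)$. Then the output, and the gradient considered in [CLSS24], can be computed with error $1/\mathrm{poly}(n)$ in time $n^{1+o(1)}$.

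*Proof.* Divide the rows by $B\sqrt d$ and take $X=B^3\sqrt d\sum_ae_a^{\otimes3}$. Each flattening has norm $B^3\sqrt d=o(\log^{3/2}n)$, so the proof of Theorem 4.2 computes the product sums in almost linear time. The gradient is $1/d$ times (2), with the rows of $A_1,A_2,A_3$ supplying the token coordinates. ∎

For example, a query and two keys may each have an entry of size $B\sqrt d$ in the same coordinate. Their logit is then $B^3\sqrt d$, which can far exceed $\log n$.

Order four has one further threshold. Let $\omega_{\rm mm}$ be the exponent of matrix multiplication.

**Theorem 4.4 (Order four).** If $\beta_1(X)=o(\log^2n)$, then $\mathsf{Att}_4$ can be solved in time $n^{1+\omega_{\rm mm}+o(1)}$.

### 4.2 Analysis Techniques

For $p=3$, the remainder in (3) is $X(q,x_2-c_2,x_3-c_3)$. With only $e^{o(d)}$ cells, we cannot make the differences $x_s-c_s$ short in Euclidean norm. We make them short in seminorms adapted to $X$, and bound the number of cells through the Gaussian measure of the seminorm balls.

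Two difficulties arise. First, one light mode controls only one of the two variances of the Gaussian matrix $X[g]_2$. We control the other by a change of basis, and pay for that change with the partition of the third stream. Second, the usual matrix Khintchine bound would lose a factor $\sqrt{\log d}$ in the threshold. We only need an event of probability $e^{-o(d)}$, and the small-ball method of Akbas and Sra [AkS26a] provides one without this loss.

## 5 Tensor Attention Lower Bounds

### 5.1 Simulation by One Layer

Consider one query $q\in\mathbb B$ and one value column. A key token is then a triple $z=(s,k,v)$ consisting of a stream label, a vector $k\in\mathbb B$ and a value $v\in[-1,1]$.

**Definition 5.1 (Simulation).** A layer with $H$ heads and precision $b\ge\log n$ computes

$$
y_h=\frac{\sum_ze^{\langle Q_h(q),K_h(z)\rangle}U_h(z)}{\sum_ze^{\langle Q_h(q),K_h(z)\rangle}},\qquad h\in[H],
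$$

where the sums run over all $(p-1)n$ key tokens. The maps $Q_h,K_h,U_h$ are arbitrary, subject to logits in $[-b,b]$ and $|U_h|\le1$. The layer *$\epsilon$-simulates* $X$ if some function $\Phi$ satisfies $|\Phi(q,\tilde y)-O|\le\epsilon$ for all inputs and all $\tilde y$ with $\|\tilde y-y\|_\infty\le e^{-b}$. Its *size* is $Hb$.

**Theorem 5.2 (Unconditional threshold).** Let $p\ge3$.

1. If $\beta_1(X)=o(\log^{3/2}n)$, then for every $\epsilon=1/\mathrm{poly}(n)$ a layer of size $n^{o(1)}$ $\epsilon$-simulates $X$.
2. For any $\beta\ge4\log n$, let $m=\min\{d,\lfloor\beta^2/(16\log^2n)\rfloor\}$. There is an $X$ with $\beta_1(X)=\beta$ whose $\frac12$-simulation requires size $\Omega(\min\{n,e^{m/8}\})$.

Thus, for $d=\Theta(\log n)$, all heads of spectral norm at most $\beta$ have simulations of size $n^{o(1)}$ **if and only if** $\beta=o(\log^{3/2}n)$. When $d\ge8\log n$, norm $12\log^{3/2}n$ already forces size $\Omega(n)$.

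### 5.2 Main Result for Hardness

The hardness results of [AS24, CLSS24] assume SETH. Recent preprints refute ETH, and therefore SETH; see [Gas26]. We reduce directly from Orthogonal Vectors, whose hypotheses, to our knowledge, remain open.

**Hypothesis 5.3 ($r$-OV).** For every $\delta>0$ there is a constant $c$ for which the following problem has no randomized $O(n^{r-\delta})$-time algorithm. Given $r$ lists of $n$ vectors in $\{0,1\}^D$, with $D=\lceil c\log n\rceil$, decide whether one can choose a vector $u_s$ from each list so that $\sum_a\prod_s(u_s)_a=0$.

**Theorem 5.4 (Hardness).** Let $S\subseteq[p]$ have size $r\ge2$, and let $\gamma(n)\to\infty$. Assume $r$-OV. For every $\delta>0$ there is a constant $C$ such that, for $d\le C\log n$, neither $O$ nor $\nabla\mathsf{Loss}$ can be computed within $n^{-C}$ in time $O(n^{r-\delta})$. This holds even when

$$
\beta_s(X)\le\gamma\log^{r/2}n\quad(s\in S),\qquad \beta_s(X)\le\gamma\log^{(r+1)/2}n\quad(s\notin S).
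$$

The case $r=2$ shows that two light modes do not suffice in Theorem 4.2, even if the other modes barely exceed the threshold. The case $r=3$ shows that Theorem 4.1 fails just above the threshold. Theorems 5.2 and 5.4 are proved in Appendix E.

## 6 Discussion and Conclusion

Suppose we know only that the weight matrix $X_{(1)}$ has spectral norm at most $\beta$. If $\beta=o(\log n)$, then (1) puts every flattening below the threshold. Our results therefore give the following worst-case time exponents, with lower bounds under the OV hypotheses.

| Range of $\beta$ | Order 3 | Order 4 |
|---|---|---|
| $\beta\ll\log n$ | 1 | 1 |
| $\log n\ll\beta\ll\log^{3/2}n$ | 2 | 2 |
| $\log^{3/2}n\ll\beta\ll\log^2n$ | 3 | between $3$ and $1+\omega_{\rm mm}$ |
| $\beta\gg\log^2n$ | 3 | 4 |

The first two rows hold at every constant order. In the second row, a head can select individual tokens, yet one layer of $n^{o(1)}$ ordinary heads still reproduces it.

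These results are asymptotic, and we make no claim of practical speedups. It remains open to determine the missing order-four exponent, and to treat $d\gg\log n$.

# Appendix

**Roadmap.** Appendix A discusses related work, and Appendix B collects Gaussian estimates. Appendix C proves the decoupling theorem. Appendix D analyzes the algorithms, and Appendix E proves the results of Section 5.

## A Related Work

**Fast attention.** The polynomial method for attention is due to [AS23], and its tensor versions [AS24, CLSS24] are the closest earlier results. Gupta et al. [GHS+25] handle large logits for matrix attention in constant dimension. They also reduce gradients to forward calls, as Lemma 3.1 does. Recovering a softmax denominator from auxiliary tokens is a known device; see [YA25].

**Higher-order attention.** Chakrabarti, Pitassi and Alman [CPA26] classify attention mechanisms by their interaction polynomial, and compute tree-shaped ones in quadratic time. Strassen attention [K+25] has a triangle of pairwise interactions and uses fast matrix multiplication. In those works the architecture prescribes the interaction pattern. We show that a norm bound alone forces such patterns on $n^{o(1)}$ pieces, and then use the same evaluation methods.

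**Decompositions.** Theorem 3.2 is in the spirit of weak regularity [FK99] and of Eldan's decomposition of low-complexity Gibbs measures into near-product measures [Eld18]. Our application requires a pointwise bound that holds for all queries at once.

**Lower bounds.** The counting argument in Theorem 5.2(2) is the communication method of [SHT23, PNP24]. The new point is that it meets an upper bound at the same norm. Recovering counts from kernel sums by interpolation, as in Theorem 5.4, follows the approach studied in [AG24].

## B Gaussian Background

We use the following inequality of Akbas and Sra, a convex-domain relative of the inequality in [CE19].

**Lemma B.1 ([AkS26a, Lemma 2.2]).** Let $H(x)$ be a symmetric matrix depending affinely on $x\in\mathbb R^d$, and positive definite for some $x$. Put $\mathcal K=\det(H)^4H^{-1}$ where $H\succ0$, and $\mathcal K=0$ elsewhere. For every polynomial vector-valued map $F$, under standard Gaussian measure,

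$$
\mathbb E[F^\top\mathcal KF]-\mathbb E[\mathcal KF]^\top(\mathbb E\mathcal K)^{-1}\mathbb E[\mathcal KF]\le\sum_a\mathbb E[(\partial_aF)^\top\mathcal K\,\partial_aF].
$$

We need a small-ball estimate whose exponent involves a trace in place of the matrix size; compare [AkS26b]. The derivation below follows the resolvent and interpolation arguments of [AkS26a, BK26].

**Lemma B.2 (Small ball).** Let $B_1,\dots,B_d$ be rectangular matrices with $\sum_aB_aB_a^\top\preceq I$ and $\sum_aB_a^\top B_a\preceq I$. Put $\tau=\sum_a\|B_a\|_F^2$. For $R\ge3$,

$$
\Pr\Big[\Big\|\sum_ag_aB_a\Big\|\le R\Big]\ge e^{-16\tau/R^2}.
$$

*Proof.* Define

$$
C_a=\frac1R\begin{pmatrix}0&B_a\\B_a^\top&0\end{pmatrix},\qquad C=\sum_ag_aC_a,\qquad \Sigma=\sum_aC_a^2 .
$$

Then $\Sigma\preceq I/9$ and $\operatorname{tr}\Sigma=2\tau/R^2$. For $u\in[0,1]$ let $H_u=I-uC$. The nonzero eigenvalues of $C$ come in pairs $\pm\sigma_j$, so

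$$
w_u:=\det(H_u)^4\,\mathbf 1[H_u\succ0]=\prod_j(1-u^2\sigma_j^2)_+^4 .
$$

This weight is even in $g$ and lies in $[0,1]$. The function $z(u)=\mathbb Ew_u$ is positive and continuously differentiable, with $z(0)=1$. Moreover, $z(1)$ is at most the probability in the statement.

Let $S_u=\mathbb E[w_uH_u^{-1}]/z(u)$. It is continuous in $u$, and $S_0=I$. By evenness it is a weighted average of $(I-u^2C^2)^{-1}$, so $S_u\succeq I$.

Apply Lemma B.1 to $F=H_uv$ for a fixed vector $v$. Evenness gives $\mathbb E[F^\top\mathcal KF]=z(u)\|v\|^2$, and $\mathbb E[\mathcal KF]=z(u)v$. Hence

$$
I-S_u^{-1}\preceq u^2\sum_aC_aS_uC_a\preceq u^2\|S_u\|\,\Sigma .
$$

If $\|S_u\|=2$, this gives $1/2\le2/9$, which is false. By continuity, $\|S_u\|<2$ throughout. Therefore $S_u-I\preceq2(I-S_u^{-1})\preceq4u^2\Sigma$.

Since $\frac{d}{du}\log\det H_u=-\operatorname{tr}(H_u^{-1}-I)/u$, we obtain

$$
-(\log z)'(u)=\frac4u\operatorname{tr}(S_u-I)\le16u\operatorname{tr}\Sigma .
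$$

Integrating gives $z(1)\ge e^{-8\operatorname{tr}\Sigma}=e^{-16\tau/R^2}$. ∎

The next lemma is the classical passage from small balls to covering numbers [KL93].

**Lemma B.3 (Partition).** Let $\|\cdot\|_*$ be a seminorm with $\Pr[\|g\|_*\le\rho]\ge\pi>0$, and let $t>0$. Every subset of $\mathbb B$ has a partition into at most $e^{t/2}/\pi$ cells of $\|\cdot\|_*$-diameter at most $4\rho/\sqrt t$. For $n$ points, it can be found with $O(ne^{t/2}/\pi)$ distance comparisons.

*Proof.* Let $K=\{y:\|y\|_*\le\rho\}$. Since $K$ is symmetric, every $x\in\mathbb B$ satisfies

$$
\Pr[g\in\sqrt t\,x+K]=e^{-t\|x\|^2/2}\,\mathbb E\big[\mathbf 1_K(g)\cosh(\sqrt t\langle x,g\rangle)\big]\ge e^{-t/2}\pi .
$$

Points at distance greater than $2\rho/\sqrt t$ give disjoint translates of $K$. So a set with that separation has at most $e^{t/2}/\pi$ points. Choose a maximal such set greedily, and assign each point to a chosen point within distance $2\rho/\sqrt t$. ∎

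## C Proof of the Decoupling Theorem

*Proof of Theorem 3.2.*

**Step 1: balancing the variances.** Fix $s\ge2$. Let $X_a\in\mathbb R^{d\times d^{p-2}}$ be the slice $X[e_a]_s$, with rows indexed by mode 1. Then

$$
\sum_aX_aX_a^\top=X_{(1)}X_{(1)}^\top\preceq\beta^2I_d .
$$

Define

$$
M_s=\beta^2I+\sum_aX_a^\top X_a,\qquad B_a=X_aM_s^{-1/2}.
$$

By construction $\sum_aB_a^\top B_a\preceq I$. Since $M_s^{-1}\preceq\beta^{-2}I$, we also have $\sum_aB_aB_a^\top\preceq I_d$. Taking the trace of the latter gives $\sum_a\|B_a\|_F^2\le d$.

**Step 2: the cells.** Consider the two seminorms

$$
[x]_s:=\Big\|\sum_ax_aB_a\Big\|,\qquad |x|_s:=\|X[x]_s\|_F .
$$

Lemma B.2 with $R=4\sqrt{d/t}$ gives $\Pr\big[[g]_s\le4\sqrt{d/t}\big]\ge e^{-t}$. Also $\mathbb E|g|_s^2=\|X\|_F^2\le\beta^2d$, so $\Pr[|g|_s\le2\beta\sqrt d]\ge3/4$.

Apply Lemma B.3 to each seminorm and take the common refinement. It has at most $e^{3t/2}\cdot\frac43e^{t/2}\le2e^{2t}$ cells. The difference $\xi_s=x_s-c_s$ of two points in a cell satisfies

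$$
[\xi_s]_s\le\frac{16\sqrt d}{t},\qquad |\xi_s|_s\le8\beta\sqrt{d/t},\qquad \|\xi_s\|\le2. \tag{5}
$$

A comparison $[x]_s\le\theta$ is the semidefiniteness test $(\sum_ax_aX_a)^\top(\sum_ax_aX_a)\preceq\theta^2M_s$. It takes polylogarithmic time, which gives the stated running time.

**Step 3: terms with two differences.** Take distinct $s,s'\ge2$. Evaluate $X$ with $q$ in mode 1, $\xi_s$ in mode $s$, $\xi_{s'}$ in mode $s'$, and arbitrary vectors of $\mathbb B$ elsewhere. Call the value $T$. Let $w\in\mathbb R^{d^{p-2}}$ be the tensor product of the arguments outside modes $1$ and $s$. Then

$$
T=q^\top\Big(\sum_a(\xi_s)_aB_a\Big)M_s^{1/2}w .
$$

The matrix with columns $X_aw$ is obtained from $X[\xi_{s'}]_{s'}$ by contractions with vectors in $\mathbb B$. Hence

$$
w^\top M_sw=\beta^2\|w\|^2+\sum_a\|X_aw\|^2\le4\beta^2+|\xi_{s'}|_{s'}^2\le81\beta^2d/t,
$$

where the last step uses (5) and $t\le d$. Consequently,

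$$
|T|\le\frac{16\sqrt d}{t}\cdot9\beta\sqrt{d/t}=\frac{144\beta d}{t^{3/2}}. \tag{6}
$$

**Step 4: expansion.** Expand $X(q,c_2+\xi_2,\dots,c_p+\xi_p)$ multilinearly. The terms with at most one difference add up to the explicit part of (3).

Group the other terms by the first two modes $s<s'$ that carry a difference. Each group sums to one evaluation of $X$, with $\xi_s,\xi_{s'}$ in those modes, the vectors $c$ in the other key modes before $s'$, and the vectors $x$ after $s'$. There are at most $p^2/2$ groups, and (6) bounds each of them. ∎

## D Running Time Analysis

### D.1 Separating the remainder

The next lemma is the polynomial method of [AS23, AS24], with an orthogonalization step that keeps the coefficients polynomially bounded. That bound is what lets our attention calls have only inverse polynomial accuracy.

**Lemma D.1.** Let $J_1,\dots,J_p$ be lists of at most $n$ tokens. Let $\Delta$ be a polynomial with $O(\log n)$-bit coefficients that is affine in each of its $p$ vector arguments. Suppose $|\Delta|\le\eta=o(\log n)$ on $\prod_sJ_s$. For $\epsilon=1/\mathrm{poly}(n)$, we can find in time $n^{1+o(1)}$ a representation

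$$
\sum_{h=1}^{H}\alpha_h\prod_{s=1}^p\phi_{h,s}(x_s)=(1\pm\epsilon)\,e^{\Delta(x_1,\dots,x_p)}\quad\text{on }\prod_sJ_s,
$$

with $H=n^{o(1)}$, $|\phi_{h,s}|\le1$ and $\sum_h|\alpha_h|\le n^p$.

*Proof.* On $[-\eta,\eta]$, the degree-$m$ Taylor polynomial $P$ of the exponential has relative error at most $e^{2\eta}(e\eta/(m+1))^{m+1}$. For any fixed $c>0$, this is $n^{-\omega(1)}$ at $m=\lceil c\log n\rceil$. So the least $m$ for which it is at most $\epsilon$ is $o(\log n)$.

The number of monomials of degree at most $m$ in $d$ variables is then $r=\binom{d+m}{m}=n^{o(1)}$. We expand $P(\Delta)$ into at most $r^p$ products of such monomials, in time $n^{o(1)}$.

Regard the monomials in $x_s$ as vectors in $\mathbb R^{J_s}$. Orthogonalize them exactly, discard zero vectors, and scale the others to maximum norm 1. Using the Gram matrix, this costs $n\,\mathrm{poly}(r,\log n)$ bit operations.

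Rewrite $P(\Delta)$ in the resulting product basis. Its elements are orthogonal and have Euclidean norm at least 1. Each coefficient is therefore at most the Euclidean norm of $P(\Delta)$ on $\prod_sJ_s$, which is at most $2e^\eta n^{p/2}$. Summing over at most $r^p$ coefficients proves the bound. ∎

### D.2 Kernel sums

**Definition D.2.** A *kernel sum* is given by a matrix $W$, at most $n$ queries $q_i\in\mathbb B$, at most $n$ keys $k_j\in\mathbb B$, and fixed-point weights $u_j$ of $\mathrm{polylog}(n)$ bits. Computing it with accuracy $\delta$ means finding every

$$
y_i=\sum_je^{q_i^\top Wk_j}u_j\quad\text{within}\quad\delta\sum_je^{q_i^\top Wk_j}|u_j| .
$$

**Lemma D.3.** Let $\delta=1/\mathrm{poly}(n)$ and $1\le\beta=o(\log^{3/2}n)$.

1. If $\|W\|\le\beta$, a kernel sum reduces to $\mathrm{polylog}(n)$ matrix attention calls of weight norm at most $2\beta$, plus $n\,\mathrm{polylog}(n)$ time.
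2. If $\|W\|_F\le\beta$, a kernel sum can be computed in time $n^{1+o(1)}$.

*Proof of Part 1.* Discard zero weights. Split the remaining keys into $\mathrm{polylog}(n)$ groups of fewer than $n$ keys, so that the weights in each group share a sign and a binary exponent. It suffices to treat one group, scaled so that $u_j\in[1/2,1]$.

Fill the group up to $n$ keys with $\nu\ge1$ dummies. For each integer $b\in[-\beta,\beta]$, make one call with

- weight matrix $2\operatorname{diag}(W,\beta)$ and queries $(q_i,1)/2$;
- real keys $(k_j,0)$ with values $(u_j,0)$;
- dummy keys $(0,b/\beta)$ with values $(0,1)$.

If $T_i$ is the softmax denominator, the two outputs are $y_i/T_i$ and $\nu e^b/T_i$. When $b$ is within 1 of $\max_jq_i^\top Wk_j$, we have $T_i\le ne^{b+1}$ and $y_i\ge e^{b-1}/2$. Both outputs are then at least $1/(15n)$.

Make the calls with error $\delta/(100n)$. For each $i$, choose any $b$ at which both returned numbers exceed $1/(20n)$. Their ratio, multiplied by $\nu e^b$, gives $y_i$ with relative error at most $\delta$.

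*Proof of Part 2.* Since $\mathbb E\|W^\top g\|^2\le\beta^2$, Lemma B.3 applies to the seminorm $\|W^\top x\|$ with $\rho=2\beta$ and $\pi=3/4$. With $t=\lceil\beta^{2/3}\rceil$, it splits the queries into $n^{o(1)}$ cells of diameter at most $8\beta^{2/3}=o(\log n)$.

Choose a point $c$ in a cell, and apply Lemma D.1 with error $\delta/2$ to $\Delta(q,k)=(q-c)^\top Wk$. For the queries in that cell, return

$$
\sum_h\alpha_h\phi_{h,1}(q_i)\sum_j\phi_{h,2}(k_j)\,e^{c^\top Wk_j}u_j .
$$

The inner sums do not depend on $i$, and polylogarithmic precision suffices for the exponentials. The total time is $n^{1+o(1)}$. ∎

### D.3 Putting it together

*Proof of Theorems 4.1 and 4.2.* By Lemma 3.1 it suffices to compute product sums. Let $\ell$ be a light mode. Apply Theorem 3.2 with mode $\ell$ in the role of mode 1, and with $t$ from (4).

A *box* is a product $\prod_sJ_s$ in which $J_\ell$ is the whole of stream $\ell$ and every other $J_s$ is a cell. The $n^{o(1)}$ boxes partition all tuples. On each box, after choosing representatives $c_s\in J_s$, equation (3) gives

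$$
e^X=Ke^\Delta,\qquad K=\kappa(x_\ell)\prod_{s\ne\ell}e^{x_\ell^\top W_sx_s},\qquad |\Delta|\le\eta=o(\log n).
$$

Here $\kappa$ is an explicit positive function, $\|W_s\|\le\beta$ by (1), and $\Delta$ is affine in each token.

Apply Lemma D.1 to $\Delta$ with error $\epsilon/2$. For each term $h$, put $\psi_s=f_s\phi_{h,s}$ for $s\ge2$, so that $|\psi_s|\le1$. It remains to evaluate, for every $x_1\in J_1$,

$$
\sum_{x_2\in J_2,\dots,x_p\in J_p}K(x_1,\dots,x_p)\prod_{s\ge2}\psi_s(x_s). \tag{7}
$$

**Evaluation.** For each $s\notin\{1,\ell\}$, compute the kernel sum

$$
y_s(x_\ell)=\sum_{x_s\in J_s}e^{x_\ell^\top W_sx_s}\psi_s(x_s).
$$

If $\ell=1$, then (7) equals $\kappa(x_1)\prod_{s\ge2}y_s(x_1)$. If $\ell\ne1$, it is one further kernel sum, with matrix $W_1^\top$, keys $x_\ell$, and weights

$$
\kappa(x_\ell)\,\psi_\ell(x_\ell)\prod_{s\notin\{1,\ell\}}y_s(x_\ell).
$$

**Error.** Compute each kernel sum with accuracy $\delta$. Let $\bar y_s$ be the sum $y_s$ with $\psi_s$ replaced by 1. Then $|y_s|\le\bar y_s$, and the error in $y_s$ is at most $\delta\bar y_s$. In both cases, the error in (7) is at most

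$$
\big((1+\delta)^{p-1}-1\big)\sum K\le2p\delta\sum K\le2p\delta e^\eta\sum e^X,
$$

where the sums range over the same tuples as (7). Every factor of $K$ is $e^{\pm O(\beta)}$, so polylogarithmically many bits suffice for the intermediate numbers.

Multiply by $\alpha_h\phi_{h,1}(x_1)$, and add over all $h$ and all boxes containing query $i$. The total error is at most

$$
\big(\epsilon/2+2p\delta e^\eta n^p\big)Z_i .
$$

Taking $\delta=\epsilon n^{-p-1}$ makes this at most $\epsilon Z_i$.

**Time.** We have used $n^{o(1)}$ kernel sums and $n^{1+o(1)}$ further time. Lemma D.3(1) gives the reduction in Theorem 4.1, and each call can be answered directly in time $n^{2+o(1)}$. For the converse, take $X=W\otimes e_1^{\otimes(p-2)}$, and fill the extra streams with tokens $e_1$ and values 1.

Finally, suppose three modes are light. For each $s\ne\ell$ there is a light mode $s'\notin\{\ell,s\}$. The matrix $W_s$ is obtained from $X[c_{s'}]_{s'}$ by contractions with vectors in $\mathbb B$, so $\|W_s\|_F\le\beta$. Lemma D.3(2) computes every kernel sum in time $n^{1+o(1)}$, which proves Theorem 4.2. ∎

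### D.4 Order four

*Proof of Theorem 4.4.* Let $\beta_1(X)\le\beta$ with $1\le\beta=o(\log^2n)$, and put $t=\lceil(\beta d)^{1/3}\rceil=o(\log n)$. We treat each query $q$ separately. The order-three tensor $Y=X[q]_1$ has $\|Y\|_F\le\beta$. Define

$$
M=Y_{(1)}Y_{(1)}^\top+(\beta^2/d)I,\qquad Y'(x,y,z)=Y(M^{-1/2}x,y,z).
$$

Then $\beta_1(Y')\le1$ and $\operatorname{tr}M\le2\beta^2$.

Theorem 3.2, applied to $Y'$, partitions the last two streams into $n^{o(1)}$ cells. For every $x$, differences within cells satisfy

$$
|Y(x,\xi_2,\xi_3)|=O\big(\|M^{1/2}x\|\,d/t^{3/2}\big).
$$

Lemma B.3, with $\rho=2\beta$ and $\pi=1/2$, partitions the remaining stream into $n^{o(1)}$ cells on which $\|M^{1/2}\xi_1\|\le8\beta/\sqrt t$. On each product of cells,

$$
\Delta:=Y(\xi_1,\xi_2,\xi_3)\quad\text{satisfies}\quad|\Delta|=O(\beta d/t^2)=o(\log n).
$$

The difference $Y-\Delta$ is a sum of seven terms, each depending on at most two tokens. By Lemma D.1, each product sum reduces to $n^{o(1)}$ expressions of the form $\sum_{j,k,l}P_{jk}Q_{kl}R_{lj}$. One matrix multiplication evaluates each expression. The entries have magnitude at most $e^{O(\beta)}$ and $Z_i\ge e^{-\beta}$, so polylogarithmic precision suffices. Each of the $n$ queries costs $n^{\omega_{\rm mm}+o(1)}$. ∎

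## E Hardness

### E.1 Simulation by one layer

*Proof of Theorem 5.2, Part 1.* Let $\beta=\max\{1,\beta_1(X)\}$. Apply Theorem 3.2 to the whole ball, with $t$ from (4) and fixed representatives. The cells are then independent of the input. On each box, replace $e^\Delta$ by the Taylor polynomial from Lemma D.1, expanded in monomials.

This approximates the numerator and denominator of $O$, within $\epsilon Z/8$, by polynomials of degree $p-1$ whose coefficients depend only on $q$. Here $Z$ is the true denominator. The variables of these polynomials are $n^{o(1)}$ sums of the form

$$
\sum_{z=(s,k,v)}e^{q^\top W_sk}\,U(z),\qquad U(z)=\mathbf 1[k\in J_s]\,k^\alpha v^\iota,\quad\iota\in\{0,1\},
$$

where $s$ is fixed and $k^\alpha$ is a monomial. Note that $|U|\le1$.

For each such sum use two heads. Both have $Q(q)=q$, with $K(z)=W_sk$ on stream $s$ and $K(z)=0$ elsewhere. The first has values $U(z)$ on stream $s$ and 0 elsewhere. The second has value 0 on stream $s$ and 1 elsewhere. The ratio of their outputs, multiplied by $(p-2)n$, is the required sum.

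The second output is at least $1/(1+e^\beta)$, we have $Z\ge e^{-\beta}$, and all coefficients and sums have magnitude at most $e^{\mathrm{polylog}(n)}$. Hence precision $b=\mathrm{polylog}(n)$ suffices.

*Proof of Part 2.* By Hoeffding's inequality, a point of $\{\pm1/\sqrt m\}^m$ has inner product above $1/2$ with at most an $e^{-m/8}$ fraction of this cube. A greedy choice therefore gives $N=\min\{n,\lceil e^{m/8}\rceil\}$ unit vectors $k_1,\dots,k_N$ with pairwise inner products at most $1/2$.

Take

$$
X=\beta\sum_{a\le m}e_a^{\otimes3}\otimes e_1^{\otimes(p-3)},\qquad q=\frac1{\sqrt m}\sum_{a\le m}e_a .
$$

Fill streams $4,\dots,p$ with tokens $e_1$ of value 1. For keys $k,k'\in\mathbb R^m$ in streams 2 and 3, the logit is $\lambda\langle k,k'\rangle$, where $\lambda=\beta/\sqrt m\ge4\log n$.

For $\sigma\in\{\pm1\}^N$, let stream 2 contain each $k_j$ with value $\sigma_j$, padded with zero tokens. Let stream 3 contain $n$ copies of one $k_j$, with value 1. The matching key in stream 2 has weight $e^\lambda$, and the others have total weight at most $ne^{\lambda/2}\le e^\lambda/n$. Thus $|O-\sigma_j|\le2/n$.

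Define the *signature* of $\sigma$ to be the contributions of stream 2 to all head numerators and denominators, rounded down to multiples of $e^{-3b}$. Each contribution has magnitude at most $ne^b\le e^{2b}$, so there are $e^{O(Hb)}$ signatures.

Suppose two sign vectors have the same signature. Every head denominator is at least $e^{-b}$, so for any stream 3 their head outputs differ by at most $2e^{-2b}\le e^{-b}$. One value of $\Phi$ must then be within $1/2$ of both true outputs. This is impossible if we choose $j$ where the signs differ. All $2^N$ signatures are therefore distinct, and $Hb=\Omega(N)$. ∎

### E.2 Reduction from Orthogonal Vectors

*Proof of Theorem 5.4.* Index the $r$ input lists by $S$. For each $s\notin S$, add a list of $n$ zero vectors. Work in dimension $D+1$, with coordinates $0,\dots,D$.

**The instance.** Encode each list vector $u$ as the token $(e_0+u/\sqrt D)/2\in\mathbb B$, with value 1. Append to each stream one dummy token, equal to the zero vector, with value 0. Use a single nonzero value column, with target 1 in that column and 0 in the others.

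Let $T_a$ be the rank-one tensor with $e_a$ in the modes of $S$ and $e_0$ in the other modes. For $\lambda\in[0,\log2]$ and a large constant $C'$, set

$$
X=-2^p\Big(C'\log n\cdot e_0^{\otimes p}+\lambda D^{r/2}\sum_{a=1}^DT_a\Big).
$$

Since $r\ge2$, the tensor $\sum_aT_a$ has flattening norm 1 in the modes of $S$ and $\sqrt D$ in the others. The required norm bounds follow for large $n$.

**Extracting a generating function.** A tuple containing a dummy has logit 0. Any other tuple has logit $-C'\log n-\lambda k$, where $k=\sum_a\prod_{s\in S}(u_s)_a$.

For a non-dummy query $i$, let $F_i\le n^{p-1}$ be the sum of $e^{-\lambda k}$ over its non-dummy tuples. Then

$$
O_i=\frac{\theta F_i}{1+\theta F_i},\qquad \theta=\frac{n^{-C'}}{(n+1)^{p-1}-n^{p-1}} .
$$

We have $\partial O_i/\partial X_{0\dots0}=2^{-p}O_i(1-O_i)$, and the dummy query contributes nothing to the gradient. With sums over the non-dummy queries, both quantities

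$$
\frac1\theta\sum_iO_i\qquad\text{and}\qquad-\frac{2^p}{\theta}\,\frac{\partial\,\mathsf{Loss}}{\partial X_{0\dots0}}=\frac1\theta\sum_iO_i(1-O_i)^2
$$

are within $3\theta n^{2p}$ of

$$
\sum_iF_i=n^{p-r}\sum_{k=0}^DM_ke^{-\lambda k}.
$$

Here $M_k$ counts the $r$-tuples of input vectors with generalized inner product $k$. Choose first $C'$ and then $C$ large enough. Either the output or the gradient then evaluates $P(y)=\sum_kM_ky^k$ at any $y\in[1/2,1]$, with any prescribed inverse polynomial error.

**Interpolation.** Evaluate $P$ at $y_j=(D+j)/(2D)$ for $j=0,\dots,D$. The Lagrange coefficients that recover $P(0)$ have total magnitude at most

$$
\sum_{j=0}^D\frac{(2D)^D}{j!\,(D-j)!}=\frac{(4D)^D}{D!}\le(4e)^D=\mathrm{poly}(n).
$$

Rounding therefore recovers $M_0=P(0)$, the number of orthogonal tuples.

The reduction makes $O(\log n)$ calls, each repeated $O(\log n)$ times if the algorithm is randomized. We may assume $\delta<1$. An $O(n^{r-\delta})$-time algorithm for every $C$ would thus solve $r$-OV in time $O(n^{r-\delta/2})$ for every $c$, contradicting Hypothesis 5.3. ∎
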